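# Complete Collective Entity Matching in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rastogi, Dalvi and Garofalakis scale a collective entity matcher by passing messages between small neighborhoods of the data. Their schemes are sound, consistent and linear-time, but they can miss every match. We give a scheme for supermodular matchers that is also *complete*, provided the odds of each match are determined inside one neighborhood. In linear time it decides all but 2ν pairs, where ν counts the pairs whose decision flips under a small shift of the matching threshold. It decides the rest in expected time nearly linear in ν. Unlike earlier near-linear methods, it does not need the score to be a sum of small supermodular terms, and we show that such a sum need not exist.

## 1. INTRODUCTION

*Entity Matching (EM)* asks which records of a data set describe the same object. A *collective* matcher makes these decisions jointly, since one match is evidence for others. To avoid joint inference over the whole data set, Rastogi, Dalvi and Garofalakis [1] run the matcher on overlapping *neighborhoods*. In their simple scheme (SMP) the neighborhoods exchange matches. In their maximal scheme (MMP) they also exchange groups of pairs that entail each other. Their main theorem gives soundness, consistency and linear time, but does not bound the number of matches lost. The following instance shows that all of them can be lost.

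EXAMPLE 1. *Place m candidate pairs, each with two entities of its own, on a toroidal grid of side at least 4. A set S of matches scores 2e(S) − 3|S|, where e(S) counts the grid edges inside S. Since e(S) ≤ 2|S|, the matcher outputs all m pairs. Form one neighborhood from each pair and its four grid neighbors. Each neighborhood is a star, in which no pair is matched without evidence and no single pair entails another. So SMP and MMP output nothing.*

COMPLETE MATCHING PROBLEM: Given a matcher 𝓔 and a cover of the entities E by n neighborhoods of bounded size, compute the global output 𝓔(E), querying the matcher only inside neighborhoods.

For supermodular matchers this is a case of submodular minimization. The method of Axiotis et al. [2], combined with recent flow algorithms [3, 4], solves it in almost-linear or near-linear time when the score is a sum of small terms that are *each* supermodular. The guarantee for MMP assumes only that the *whole* score is supermodular. Under that assumption we know of no earlier subquadratic bound, even when every pair interacts with boundedly many others. Appendix A reviews this work.

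**Our Contributions.** We present *complete message passing* (CMP), which has three main properties.

1. *Complete:* It returns exactly 𝓔(E), in expected near-linear time on every instance.
2. *Linear up to fragile pairs:* Its first stage takes strictly linear time and leaves undecided at most twice as many pairs as are sensitive to the threshold. In Example 1 this stage decides everything.
3. *Free of decompositions:* It applies to scores that cannot be split into supermodular terms on fewer than all the pairs.

The results are theoretical, and the constants are large.

## 2. OVERVIEW

### 2.1 The Scheme

Suppose the pairs are matched one at a time in a random order. Each pair then receives a *share* of the score, which its neighborhood can compute. Both stages of CMP adjust the distribution of this order.

**Sifting.** A pair with an unfavorable share moves later, and pairs that move very far are dropped. What remains is a certified set of matches. The same procedure on the complement certifies non-matches.

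**Re-sorting.** For the undecided pairs, the neighborhoods send shares and *capacities* to a coordinator. The capacity from u to w measures how much the match u relies on the match w. The coordinator solves a minimum-cost flow problem and returns a rank for every pair. With a small probability, the order is then re-sorted by these ranks. Polylogarithmically many rounds suffice. All probabilities are maintained exactly, and nothing is sampled.

### 2.2 Theoretical Properties

As in [1], a scheme is *sound* if its output is contained in 𝓔(E), and *complete* if its output contains 𝓔(E). It is *consistent* if the output does not depend on the processing order. Fragile pairs and Markov covers are defined in Sections 3 and 4. In time bounds, log x means log max(2, x).

THEOREM 1. *Fix k and ε. Let 𝓔 be a supermodular matcher with integral log-odds of magnitude at most W. Suppose we are given a Markov cover with n neighborhoods of size at most k, and let ν ≤ nk² be the number of ε-fragile pairs. Then* CMP *is sound, consistent and complete, and runs in expected time*

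$$O\big(n+\nu\log^{O(1)}(\nu W)\big).$$

*A deterministic version takes time $O(n+\nu^{1+o(1)}\log^{O(1)}W)$. In both versions, all but at most 2ν pairs are decided within deterministic time O(n).*

The algorithm does not need to know ν. The expected bound uses the preprint [4], and the deterministic bound uses [3].

## 3. BLACK-BOX ABSTRACTION

Let V be the set of candidate pairs.

DEFINITION 1 (SUPERMODULAR MATCHER). *A probabilistic (Type-II) matcher gives each S ⊆ V a probability P(S) > 0. Its score is σ(S) = log(P(S)/P(∅)). It is supermodular if the log-odds σ(S+v) − σ(S−v) are nondecreasing in S. Its output 𝓔(E) is the largest maximizer of σ.*

Maximizers are closed under union, so the output is unique. We choose the unit of score so that the log-odds are integers in [−W, W], with W ≥ 1. This is possible whenever the rule weights have finite precision. We query the matcher only for log-odds, which are probability ratios of the kind MMP also evaluates. We claim nothing for matchers without probabilities.

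DEFINITION 2 (FRAGILE PAIR). *Let 1/ε be a positive integer. Let S⁺ and S⁻ be the largest maximizers of σ(S) − εW|S| and σ(S) + εW|S| respectively. The pairs in S⁻ ∖ S⁺ are ε-fragile.*

From now on we minimize the submodular function F = −σ. Write

$$\partial_v(S)=F(S+v)-F(S-v),\qquad h_{uv}(S)=\partial_v(S-u)-\partial_v(S+u).$$

Thus ∂_v is nonincreasing, and $h_{uv}=h_{vu}\ge0$.

## 4. COVERING

The *blanket* N(v) is the set of pairs on which ∂_v depends. Since $h_{uv}=h_{vu}$, the blankets define an undirected graph on V. Put N[v] = N(v) + v, and let N_j(v) be the ball of radius j around v.

DEFINITION 3 (MARKOV COVER). *A cover is Markov if each v ∈ V is assigned a neighborhood that contains the entities of all pairs in N[v].*

The covers of [1] place every similar pair in a canopy and then add all entities related to the canopy's members. With similar pairs as candidates, these covers are Markov for the coauthor rules used there.

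Let d = max |N[v]|. Then d ≤ k², |V| ≤ nk² and |N_j(v)| ≤ d^j. Let r be a known bound on the degree of σ as a multilinear polynomial. One can always take r = k². For a Markov Logic Network, r can be the largest number of *Match* atoms in a ground rule. Möbius inversion on $k^{O(r)}$ queries gives N(v) and the expansion

$$\partial_v(S)=\sum_{J\subseteq S\cap N(v),\ |J|<r}a_{v,J}.\tag{1}$$

No further queries are made, so CMP always uses O(n) queries. The factor hidden in Theorem 1 is $(k^r/\varepsilon)^{O(1)}$.

A Markov cover does not provide a decomposition into small supermodular terms.

PROPOSITION 1. *For every m ≥ 9 there is a supermodular score on m pairs, with blankets of size 8, such that every expression of it as a sum of supermodular functions has a term depending on all m pairs.*

## 5. MESSAGE PASSING

For an order π of V, let P_v be the set of predecessors of v, and let $x^\pi_v=\partial_v(P_v)$ be the share of v. Telescoping gives the standard inequality [5]

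$$x^\pi(S)\le F(S),\quad\text{with equality when }S\text{ is a prefix of }\pi.\tag{2}$$

### 5.1 Sifting

Scale F so that W = 1. We maintain a set A of live pairs with *heights* ℓ_v. Order A by increasing ℓ_v + ξ_v, where the ξ_v are independent and uniform on [0,1]. Let x_v be the expected share of v in this order of A. Set Λ₀ = 0 and

$$t_j=\frac{\varepsilon}{2j+2},\qquad \Delta_j=t_{j-1}-t_j=\frac{\varepsilon}{2j(j+1)},\qquad q_j=\frac{600}{\Delta_j},\qquad \Lambda_j=\Lambda_{j-1}+2q_j.$$

---
**Algorithm 1** SIFT. **Input:** F on V.

Start with A = V and ℓ = 0. For phases j = 1, 2, …:

1. While some v ∈ A has x_v > −t_j and ℓ_v < Λ_j, raise ℓ_v by Δ_j/(4d).
2. Split $(\Lambda_{j-1},\Lambda_j]$ into q_j bands of the form (t−1, t+1]. Among the bands holding the fewest live pairs, choose the lowest.
3. Delete from A every pair whose height exceeds the midpoint t of that band.
4. If the band was empty, return A.

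---

The first stage keeps a set I of certified matches and a set U of undecided pairs. Initially I = ∅ and U = V. A *pass* runs SIFT on two functions of S ⊆ U:

$$F_U(S)=F(S\cup I)-F(I),\qquad F_U^c(S)=F_U(U\setminus S)-F_U(U).$$

It declares the first output to be matches and the second to be non-matches. The stage stops when U is empty, or when a pass leaves more than three quarters of U undecided.

THEOREM 2. *The first stage is consistent and takes time O(n). Its decisions agree with every minimizer of F, and it leaves at most 2ν pairs undecided.*

### 5.2 Re-sorting

It remains to find the largest minimizer of F_U. This is the unique minimizer of (|U|+1)F_U(S) − |S|. In this subsection and in Appendix B.3–B.4, F denotes this new function, V its ground set, m = |V|, W a bound on its marginals, and S\* its minimizer.

**Messages.** For an order π, define

$$\bar g^\pi_b(S)=\mathbf 1[b\notin S]\,\big(\partial_b(P_b)-\partial_b(P_b\cup S)\big).$$

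For a distribution μ over orders, let $x^\mu$ and $\bar g^\mu$ be the expectations of $x^\pi$ and $\bar g^\pi$. An *arc* is an ordered pair e = (u,w) with w ∈ N₂(u) − u. Its capacity is

$$c^\mu_{uw}=\min_{S:\ u\in S,\ w\notin S}\ \max_{b\in N_4(u)}\bar g^\mu_b(S).\tag{3}$$

The capacities sum to at most κ = 2Wmd².

**Ranks.** Put K = d⁶, α = 1/(4K²) and H = 8Kκ. Define breakpoints by τ₀ = 0 and $\tau_{j+1}=\tau_j+1+\lfloor\alpha\tau_j\rfloor$. Let L = O(K² log H) be the number of breakpoints that are at most H. Set

$$\gamma=\frac1{8KL},\qquad \eta=\frac{\gamma}{2K},\qquad \psi(s)=\gamma\sum_{j<L}(s-\tau_j)^+\le\frac{s^+}{8K}.$$

For a vector θ and an arc e = (u,w), write θ_e = θ_u − θ_w. The coordinator minimizes

$$\Phi_\mu(\theta)=x^\mu\cdot\theta+\sum_e c^\mu_e\,\psi(\theta_e)\qquad\text{over }\theta\in[0,H]^V.$$

Let $\pi^\theta$ order V by decreasing θ, *breaking ties by π*. Let $\mu^\theta$ be the law of $\pi^\theta$ when π has law μ.

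---
**Algorithm 2** RESORT. **Input:** F on V.

Start with μ concentrated on one order. Repeat T = ⌊(2/η) ln(2mW+1)⌋ + 1 times:

1. Compute $x^\mu$, $c^\mu$ and a minimizer θ of Φ_μ.
2. Sort V by decreasing θ and evaluate F on all prefixes.
3. Replace μ by $(1-\eta)\mu+\eta\mu^\theta$.

Return the best set evaluated.

---

THEOREM 3. RESORT *returns S\*. It runs in expected time $m\log^{O(1)}(mW)$, or in deterministic time $m^{1+o(1)}\log^{O(1)}W$.*

CMP runs the two stages in turn and outputs I ∪ S\* = 𝓔(E). Since m ≤ 2ν, Theorems 2 and 3 prove Theorem 1.

**Running Time.** A complete scheme taking O(n) time on all instances would give a linear-time algorithm for directed minimum s–t cut. To see this, replace each nonterminal vertex by a path of copies, one per incident arc. Join consecutive copies in both directions by arcs heavier than all the original arcs together. Treat each copy as a pair with two entities of its own. The negated cut function is then, up to a constant, a supermodular score with blankets of size at most 3.

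# APPENDIX

## A. A BRIEF SURVEY OF EARLIER WORK

• *Message Passing for EM:* The framework, and the notions of soundness, consistency and completeness, are due to [1]. Completeness is studied there only experimentally.

• *General Submodular Minimization:* Cutting-plane methods use Õ(m²) evaluations and Õ(m³) additional time on m elements [6, 7].

• *Graph Cuts:* Submodular polynomials of degree at most three reduce to minimum cut [8]. In degree four, some are not expressible by cuts even with auxiliary variables [9].

• *Decomposable Functions:* Sums of submodular terms were studied by Stobbe and Krause [10] and by Kolmogorov [11]. Dong et al. [12] obtain nearly linear query complexity for small terms. The closest work is that of Axiotis et al. [2]. They repeatedly approximate the residual of each term by a directed cut function, following [13], and solve flow problems.

We take from [2] the plan of alternating cut approximation with flow computation. Their approximation and their update both use the submodularity of each term, which Proposition 1 rules out here. The capacities (3), Lemma 4 and the analysis in Lemma 5 replace those steps. Proposition 1 concerns sums without auxiliary variables. Poullot [14] earlier found related indecomposable examples by computer.

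• *Other Ingredients:* Mixtures of greedy vectors are the usual certificates in submodular minimization [5, 15]. Random-order shares come from cooperative game theory [16]. Re-sorting with inherited ties is the step of the random walks in [17]. SIFT adapts the heights of push-relabel [18] and the thin-level cuts of expander trimming [19].

## B. PROOFS

### B.1 Proof of Proposition 1

Index the pairs by ℤ_m. Let s_i = 1 if i is matched and s_i = −1 otherwise. Up to an additive constant, take

$$\sigma=\sum_i\Big(s_is_{i+1}s_{i+2}s_{i+3}+s_is_{i+1}s_{i+3}s_{i+4}+s_is_{i+2}+5s_i(s_{i+1}+s_{i+3}+s_{i+4})\Big).$$

A multilinear polynomial is supermodular exactly when its mixed second derivatives are nonnegative on the cube. Two indices at distance 1, 3 or 4 share at most five quartic terms, so their mixed derivative is nonnegative. For the indices i+1 and i+3 the mixed derivative is

$$1+s_is_{i+2}+s_{i+2}s_{i+4}+s_is_{i+4}.$$

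This equals 4 if $s_i=s_{i+2}=s_{i+4}$ and 0 otherwise. Hence σ is supermodular.

Now let σ′ be a term in a supermodular decomposition, and let h be its mixed derivative in $s_{i+1},s_{i+3}$. Then h also vanishes unless $s_i=s_{i+2}=s_{i+4}$. Averaging over the cube gives

$$\mathbb E[h\,s_is_{i+2}]=\mathbb E[h]=\mathbb E[h\,s_{i+2}s_{i+4}].$$

The outer expressions are the coefficients in σ′ of $s_is_{i+1}s_{i+2}s_{i+3}$ and of its shift by one. So all m of these coefficients are equal. They are nonzero for some term, and that term depends on every pair. □

### B.2 Sifting

Recall that W = 1 here. Call B *firm* if F(B) − F(B∖D) ≤ −ε|D| for all D ⊆ B.

LEMMA 1. SIFT *takes time O(|V|), and its output does not depend on the order of the raises. The output lies in every minimizer of F, and omits at most |V|/8 pairs of any firm set.*

PROOF. We use four observations.

- (i) By (2), x(A) = F(A).
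- (ii) Raising v cannot decrease any other share.
- (iii) One raise in phase j moves v past a given neighbor with probability at most Δ_j/(4d). So it lowers x_v by at most Δ_j/2. By (ii), every pair raised in phase j ends step 1 with x_v > −t_j − Δ_j/2 ≥ −ε/2.
- (iv) Almost surely, a surviving pair outside the chosen band precedes all pairs deleted in that phase. Likewise, a deleted pair outside the band follows all survivors.

*Convergence.* Let n_j count the pairs raised in phase j, and let b_j count the pairs in its chosen band. Survivors have height below Λ_j. By (iv), those outside the band still satisfy x_v ≤ −t_j after the deletion.

Every pair above $\Lambda_{j-1}$ in phase j was raised in that phase. So b_j ≤ n_j/q_j, and at most n_j pairs are deleted. In particular, b₁ ≤ ε|V|/2400.

Let j ≥ 2. During step 1 the sum of the shares is constant, and unraised pairs lose nothing. By (iii), all but at most $b_{j-1}$ of the raised pairs gain at least Δ_j/2. The remaining ones lose at most 2 each. Hence $(n_j-b_{j-1})\Delta_j/2\le2b_{j-1}$, which gives

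$$n_j\le5b_{j-1}/\Delta_j,\qquad b_j\le b_{j-1}/2.\tag{4}$$

So there are O(log |V|) phases.

*Time.* We keep a worklist of the pairs eligible for a raise. After phase 1, only survivors in the previous band need be examined to initialize it. A raise or deletion changes at most d shares. By (1), each share is an integral of a piecewise polynomial of bounded size. In phase j each pair is raised $j^{O(1)}$ times, and each number occupies $j^{O(1)}$ machine words. By (4), the total time is $O(|V|\sum_j j^{O(1)}2^{-j}+\log^3|V|)=O(|V|)$.

*Consistency.* Let one execution of step 1 end at ℓ\*. Suppose another execution, from the same start, is about to exceed ℓ\* for the first time, by raising v. Then ℓ ≤ ℓ\* and ℓ_v = ℓ\*_v. By (ii), v is eligible at ℓ\* too, a contradiction. By symmetry the two executions end at the same heights.

*Soundness.* At termination every share is negative. For any set S, submodularity and (2) give

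$$F(S\cup A)-F(S)\le F(A)-F(A\cap S)\le x(A\setminus S).$$

So every minimizer contains A.

*Omitted pairs.* Let B be firm, and let D be the part of B deleted in phase 1. Consider the random order just before that deletion. If v ∈ D is outside the band, then (iv) gives

$$\partial_v(P_v)\le\partial_v\big((B\setminus D)\cup(D\cap P_v)\big).$$

Inside the band the same holds with an additive 2. Summing over D, the right sides telescope. With (iii) we get

$$-\varepsilon|D|/2\le x(D)\le F(B)-F(B\setminus D)+2b_1\le-\varepsilon|D|+2b_1.$$

Thus |D| ≤ 4b₁/ε. By (4), the later phases delete at most

$$\frac{10b_1}{\varepsilon}\sum_{j\ge2}j(j+1)2^{2-j}=\frac{280b_1}{\varepsilon}$$

pairs. The total is at most 284|V|/2400 ≤ |V|/8. □

**Proof of Theorem 2.** The functions F_U and $F_U^c$ are submodular and obey the same bounds on blankets and marginals as F. By Lemma 1 and induction, the decisions are consistent and agree with every minimizer of F.

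The set S⁺ minimizes F(S) + ε|S|, so it is firm. For any S we have

$$F(S\cup S^+)-F(S)\le F(S^+)-F(S^+\cap S)\le-\varepsilon|S^+\setminus S|.$$

So S⁺ lies in every minimizer, and hence S⁺ ⊆ I ∪ U. For D ⊆ S⁺ ∩ U, submodularity gives

$$F(S^+\cup I)-F((S^+\cup I)\setminus D)\le F(S^+)-F(S^+\setminus D)\le-\varepsilon|D|.$$

Thus S⁺ ∩ U is firm for F_U. The same argument on complements shows that U ∖ S⁻ is firm for $F_U^c$.

A pass therefore leaves at most |U|/4 + ν pairs undecided. If it leaves more than 3|U|/4, then |U| < 2ν. Until then |U| decreases geometrically, so the total time is O(n). □

### B.3 Local Capacities

Fix an order π and drop it from the notation. Define

$$g_v(S)=\mathbf 1[v\in S]\,\big(\partial_v(P_v\cap S)-\partial_v(P_v)\big).$$

Both g and ḡ are nonnegative. Among sets containing v, g_v is nonincreasing. Among sets avoiding b, ḡ_b is nondecreasing. Consequently

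$$g_v(S\cup S')\le g_v(S)+g_v(S'),\qquad \bar g_b(S\cap S')\le\bar g_b(S)+\bar g_b(S').\tag{5}$$

The next lemma lets us pass locally from the bound for unions to the bound for intersections.

LEMMA 2. *For every S we have $\sum_vg_v(S)=\sum_b\bar g_b(S)=F(S)-x^\pi(S)$. In particular, g and ḡ vanish on prefixes. Moreover, for every v,*

$$\sum_{z\in N_2(v)}g_z(S)\le\sum_{b\in N_3(v)}\bar g_b(S).$$

PROOF. The formula for Σg_v follows by telescoping F(S) along π. For z ∈ S and b ∉ S with b before z, put

$$\rho_{zb}=h_{zb}\big(P_b\cup(S\cap P_z)\big)\ge0.$$

Adding the elements of P_z ∖ S to S ∩ P_z in the order π gives $g_z(S)=\sum_b\rho_{zb}$. Adding the elements of S ∖ P_b to P_b in the order π gives $\bar g_b(S)=\sum_z\rho_{zb}$. So g and ḡ are the row and column sums of one nonnegative matrix. Its entries vanish unless b ∈ N(z), and the claims follow. □

LEMMA 3. *For every μ and S, $\sum_{u\in S,\,w\notin S}c^\mu_{uw}\le K\,(F(S)-x^\mu(S))$.*

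PROOF. The set S is feasible in (3) for each arc (u,w) leaving it. So $c^\mu_{uw}\le\sum_{b\in N_4(u)}\bar g^\mu_b(S)$. Each b is counted by at most d⁴·d² arcs. Now apply Lemma 2 in expectation. □

The central step bounds the effect of re-sorting using only the arcs along which θ strictly decreases.

LEMMA 4. *For every μ and all θ, δ ∈ ℝ^V,*

$$\big|(x^{\mu^\theta}-x^\mu)\cdot\delta\big|\le K\sum_{e:\ \theta_e>0}c^\mu_e\,|\delta_e|.$$

PROOF. Let $S^{uw}$ attain the minimum in (3). For an order π put

$$\omega_{uw}=\sum_{b\in N_4(u)}\bar g^\pi_b(S^{uw}),$$

so that $\mathbb E_\mu\,\omega_{uw}\le d^4c^\mu_{uw}$. Fix π.

Transform π into $\pi^\theta$ by adjacent swaps, exchanging each inverted pair once. Consider a swap that turns a prefix (Z, a, v) into (Z, v, a). It changes x·δ by $h_{va}(Z)(\delta_v-\delta_a)$, so we may assume a ∈ N(v).

Write w ≺ u if w precedes u in both π and $\pi^\theta$. All intermediate orders respect ≺. Looking at the orders just before and just after the swap, we find

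$$u\in Z+v+a\ \text{ and }\ w\prec u\quad\Longrightarrow\quad w\in Z.\tag{6}$$

**Claim.** *Split Q = N[v] into parts Q₁ ∋ v and Q₂ ∋ a. Then $h_{va}(Z)\le\sum\omega_{uw}$, where the sum is over u, w in different parts with θ_u > θ_w.*

*Step 1: two auxiliary sets.* Let Z⁺ = Z + v + a. Take u ∈ Z⁺ ∩ Q and w ∈ Q ∖ Z in different parts. If u precedes w in π, let $G_{uw}$ be the prefix P_u + u. Otherwise (6) forces θ_u > θ_w, and we let $G_{uw}=S^{uw}$. In both cases $G_{uw}$ contains u and avoids w. Define

$$A_1=\bigcup_{u\in Z^+\cap Q_1}\ \bigcap_{w\in Q_2\setminus Z}G_{uw},\qquad A_2=\bigcup_{u\in Z^+\cap Q_2}\ \bigcap_{w\in Q_1\setminus Z}G_{uw}.$$

All the index sets are nonempty, since each contains v or a. Apply the first part of (5), then Lemma 2, then the second part of (5). Prefixes contribute zero, and N₃(v) ⊆ N₄(u) for u ∈ Q. Hence

$$\sum_{z\in N_2(v)}\big(g_z(A_1)+g_z(A_2)\big)\le\sum\omega_{uw},\tag{7}$$

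with the right side as in the claim. By construction,

$$v\in A_1\setminus A_2,\qquad a\in A_2\setminus A_1,\qquad A_1\cap A_2\cap Q\subseteq Z\cap Q\subseteq A_1\cup A_2.\tag{8}$$

*Step 2: a second difference that dominates $h_{va}(Z)$.* Put M = A₁ ∪ A₂, X = (A₁∖A₂) ∩ Q, Y = (A₂∖A₁) ∩ Q and M₀ = M ∖ (X ∪ Y). Let

$$\Omega=F(M_0\cup X)+F(M_0\cup Y)-F(M)-F(M_0).$$

For any orderings of X and of Y, telescoping gives

$$\Omega=\sum_{p\in X,\ q\in Y}h_{pq}(M_0\cup X_{<p}\cup Y_{<q}).$$

List Z ∩ X first in X, followed by v. List Z ∩ Y first in Y, followed by a. By (8), the argument of the (v,a) term agrees with Z on Q, so that term equals $h_{va}(Z)$. All the terms are nonnegative, and so $h_{va}(Z)\le\Omega$.

*Step 3: bounding Ω.* The modular function $x^\pi$ cancels in Ω. So Lemma 2 gives

$$\Omega=\sum_z\big[g_z(M_0\cup X)+g_z(M_0\cup Y)-g_z(M)-g_z(M_0)\big].$$

The bracket vanishes if z ∉ M. It also vanishes if z ∉ N₂(v), because the four sets then agree on N[z].

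Suppose z ∈ A₁. Then z ∉ Y, so $g_z(M_0\cup Y)\le g_z(M_0)$. Also A₁ ⊆ M₀ ∪ X, so $g_z(M_0\cup X)\le g_z(A_1)$. The bracket is therefore at most g_z(A₁). Symmetrically, it is at most g_z(A₂) if z ∈ A₂. Together with (7), this proves the claim.

Now apply the claim to the partition of Q by the set {δ > t}, for each t between δ_v and δ_a. Integrating over t gives

$$h_{va}(Z)\,|\delta_v-\delta_a|\le\sum_{u,w\in N[v]:\ \theta_u>\theta_w}\omega_{uw}\,|\delta_u-\delta_w|.$$

An arc (u,w) appears only for swaps with v ∈ N[u] and a ∈ N(v). There are at most d² of these. Summing over the swaps and taking expectations proves the lemma. □

### B.4 Re-sorting

Let Γ(μ) = H·F(S\*) − min Φ_μ. Lemma 3 gives $\Phi_\mu(H\mathbf 1_{S^*})\le HF(S^*)$. Also Φ_μ ≥ −HmW and F(S\*) ≤ 0. Hence

$$0\le\Gamma(\mu)\le HmW.\tag{9}$$

LEMMA 5. *Suppose a round of* RESORT *changes μ to μ′ and does not evaluate S\*. Then*

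$$\Gamma(\mu')+H/2\le(1-\eta/2)\,\big(\Gamma(\mu)+H/2\big).$$

PROOF. Write x, c and Φ for the quantities of μ, and let θ be the minimizer used in the round. Put $y=x^{\mu^\theta}-x$ and R = y·θ. Every level set of θ is a prefix of every $\pi^\theta$. So by (2),

$$R=\int_0^H\big(F(\{\theta>t\})-x(\{\theta>t\})\big)\,dt.$$

Integrating Lemma 3 over these level sets gives

$$\sum_ec_e\theta_e^+\le KR.\tag{10}$$

No level set is S\*, so each has value at least F(S\*) + 1. Since x·θ ≤ Φ(θ),

$$R\ge\Gamma(\mu)+H.\tag{11}$$

Take any θ′ ∈ [0,H]^V and put δ = θ′ − θ. For each arc let $\beta_e=\gamma\sum|\theta'_e-\tau_j|$, summed over the breakpoints strictly between θ_e and θ′_e. This equals ψ(θ′_e) − ψ(θ_e) minus the one-sided directional derivative of ψ at θ_e along δ_e. Let $\Xi=\sum_ec_e\beta_e$. The directional derivative of Φ at its minimizer θ along δ is nonnegative, so

$$\Phi(\theta')\ge\Phi(\theta)+\Xi.\tag{12}$$

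Suppose θ_e > 0, and move from θ_e towards θ′_e. We reach θ′_e or a further breakpoint within distance 1 + αθ_e. The distance that then remains is at most β_e/γ. Thus

$$|\delta_e|\le1+\alpha\theta_e+\beta_e/\gamma\qquad\text{whenever }\theta_e>0.$$

For these arcs it follows that $(\theta'_e)^+\le1+2\theta_e^++\beta_e/\gamma$. This last bound also holds when θ_e ≤ 0, because τ₁ = 1 is a breakpoint. Lemma 4 and (10) now give

$$-y\cdot\delta\le K(\kappa+\alpha KR+\Xi/\gamma)=K\kappa+R/4+K\Xi/\gamma,$$

$$\sum_ec_e\psi(\theta'_e)\le\frac{\kappa+2KR+\Xi/\gamma}{8K}\le K\kappa+R/4+K\Xi/\gamma.$$

We have $x^{\mu'}=x+\eta y$ and $\bar g^{\mu'}\ge(1-\eta)\bar g^\mu$. By (3), the second fact gives $c^{\mu'}\ge(1-\eta)c$. Using (12),

$$\begin{aligned}\Phi_{\mu'}(\theta')&\ge\Phi(\theta')+\eta\Big(R+y\cdot\delta-\sum_ec_e\psi(\theta'_e)\Big)\\&\ge\Phi(\theta)+\Xi\,(1-2K\eta/\gamma)+\eta\,(R/2-2K\kappa)\\&=\Phi(\theta)+\eta\,(R/2-H/4).\end{aligned}$$

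Minimizing over θ′ and applying (11) gives Γ(μ′) ≤ Γ(μ) − η(Γ(μ)/2 + H/4), as claimed. □

We use two results on minimum-cost flow. Consider a network with N nodes and arcs in total, and with integral data of magnitude at most Λ. An optimal flow can be found in deterministic time $N^{1+o(1)}\log^2\Lambda$ [3, Theorem 1.1], and in expected time $N\log^{O(1)}(N+\Lambda)$ [4, Theorem 2.1].

**Proof of Theorem 3.** If no round evaluated S\*, then Lemma 5 and (9) would give

$$H/2\le e^{-\eta T/2}(HmW+H/2)<H/2.$$

So RESORT returns S\*. There are T = O(log²(mW)) rounds, and it remains to implement one.

*The distribution.* We store only p_v(J) = Pr_μ[J ⊆ P_v], for J ⊆ N(v) with |J| < r. By (1),

$$x^\mu_v=\sum_Ja_{v,J}\,p_v(J),\qquad \bar g^\mu_v(S)=\sum_Ja_{v,J}\big(p_v(J)-p_v(J\setminus S)\big)\quad(v\notin S).$$

Under $\mu^\theta$, the probability for J is zero if some u ∈ J has θ_u < θ_v. Otherwise it is p_v({u ∈ J : θ_u = θ_v}). So step 3 is local. Since 1/η is an integer, all probabilities are multiples of $\eta^T$, and all numbers have $\log^{O(1)}(mW)$ bits.

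*The capacities.* Fix u and start with S₁ = {u}. While N₄(u) ⊄ S_i, choose b_i ∈ N₄(u) ∖ S_i maximizing $\bar g^\mu_b(S_i)$. Call this maximum λ_i, and put $S_{i+1}=S_i+b_i$. We claim that

$$c^\mu_{uw}=\min\{\lambda_i:\ w\notin S_i\}.$$

Each S_i that avoids w is feasible in (3) with value λ_i. Conversely, given a feasible S, take the first i with b_i ∉ S. It exists because w is eventually chosen. Then S_i ⊆ S, so w ∉ S_i and $\bar g^\mu_{b_i}(S)\ge\lambda_i$.

*The ranks.* Add a root o with θ_o = 0, and build a network with the following arcs:

- for each arc (u,w) and each j < L, an arc u → w of capacity $\gamma c^\mu_{uw}$ and cost τ_j;
- for each v with $x^\mu_v\ge0$, an arc v → o of capacity $x^\mu_v$ and cost 0;
- for each other v, an arc o → v of capacity $-x^\mu_v$ and cost −H.

On [0,H]^V, the function Φ_μ differs by a constant from

$$\sum_{\text{arcs}}\text{capacity}\cdot(\theta_{\rm tail}-\theta_{\rm head}-\text{cost})^+.\tag{13}$$

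Clamping θ to [0,H] increases no term, so we may minimize (13) without constraints and then clamp.

Every feasible circulation f bounds (13) below by −cost(f). Let f have minimum cost, and join a new source to all nodes of its residual graph at cost zero. Take θ to be the negated distances from this source, shifted so that θ_o = 0. Then θ and f satisfy complementary slackness, so θ attains the bound.

A second minimum-cost flow yields these distances. Give every arc of the augmented residual graph capacity m+1, and send one unit from the source to each node. An optimal flow reaches every node and uses only arcs that are tight for the distances. A traversal of its support therefore recovers them.

After clearing denominators, each round consists of two flow problems with O(mL) arcs and $\log^{O(1)}(mW)$-bit data, together with $m\log^{O(1)}(mW)$ other work. The two cited flow bounds complete the proof. □

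## REFERENCES

[1] V. Rastogi, N. Dalvi, M. Garofalakis. Large-scale collective entity matching. *PVLDB* 4(4), 2011.

[2] K. Axiotis, A. Karczmarz, A. Mukherjee, P. Sankowski, A. Vladu. Decomposable submodular function minimization via maximum flow. *ICML*, 2021. arXiv:2103.03868.

[3] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. *FOCS*, 2023. arXiv:2309.16629.

[4] A. Wice. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.

[5] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[6] Y. T. Lee, A. Sidford, S. C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. *FOCS*, 2015.

[7] A. Ene, H. L. Nguyen. A faster strongly polynomial time algorithm for submodular function minimization. arXiv:2610.25403, 2026.

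[8] A. Billionnet, M. Minoux. Maximizing a supermodular pseudoboolean function: a polynomial algorithm for supermodular cubic functions. *Discrete Applied Mathematics*, 1985.

[9] S. Živný, D. A. Cohen, P. G. Jeavons. The expressive power of binary submodular functions. *Discrete Applied Mathematics*, 2009.

[10] P. Stobbe, A. Krause. Efficient minimization of decomposable submodular functions. *NIPS*, 2010.

[11] V. Kolmogorov. Minimizing a sum of submodular functions. *Discrete Applied Mathematics*, 2012.

[12] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811, 2022.

[13] N. Devanur, S. Dughmi, R. Schwartz, A. Sharma, M. Singh. On the approximation of submodular functions. arXiv preprint, 2013.

[14] G. Poullot. Rays of the deformation cones of graphical zonotopes. arXiv:2404.02669, 2024.

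[15] A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *J. Combinatorial Theory B*, 2000.

[16] D. Monderer, D. Samet, L. S. Shapley. Weighted values and the core. *International Journal of Game Theory*, 1992.

[17] P. Bidigare, P. Hanlon, D. Rockmore. A combinatorial description of the spectrum for the Tsetlin library and its generalization to hyperplane arrangements. *Duke Mathematical Journal*, 1999.

[18] A. V. Goldberg, R. E. Tarjan. A new approach to the maximum-flow problem. *J. ACM*, 1988.

[19] T. Saranurak, D. Wang. Expander decomposition and pruning: faster, stronger, and simpler. *SODA*, 2019.
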